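# A Sharp Multi-Step Lovász–Simonovits Theorem for Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamal and Bagchi proved a Lovász–Simonovits theorem for the averaging diffusion on a hypergraph of conductance $\phi$. We prove a stronger theorem that also uses a size parameter $r\ge2$. This parameter is at least the smallest size of a non-loop hyperedge, and it equals the hyperedge size in a uniform hypergraph. After $t$ steps the Lovász–Simonovits curve lies below chords of relative half-width $\frac1{10}\min\{t\phi,\sqrt{rt}\,\phi,1\}$. When $r\ll t\ll 1/(r\phi^2)$, it lies below a clipped Gaussian average of relative width $(1-o(1))\sqrt{rt}\,\phi$. For $\phi<1/r$, the first bound is optimal up to an absolute constant for every $t$, and the second has the optimal leading constant. It follows that, as $r\phi\to0$, the diffusion mixes in $(2+o(1))\ln\Delta/(r\phi^2)$ steps, where $\Delta$ is the total volume. The earlier theorem gives about $4\ln\Delta/\phi^2$, and uniform hypergraphs show that the constant 2 is best possible. We also strengthen the one-step inequality, determine the exact worst-case convergence rate for $\phi<1/r$, and give an application to personalized PageRank.

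## 1 INTRODUCTION

Local clustering asks for a well-separated group of items near a given seed. On ordinary graphs, or 2-graphs, a standard method diffuses probability from the seed and returns the best sweep cut [1, 15]. Its analysis rests on the theory of Lovász and Simonovits [11, 12], which summarizes the state of a diffusion by a concave curve and measures how quickly conductance flattens that curve.

Many datasets record groups instead of pairs and are better modeled by hypergraphs. Kamal and Bagchi [7] extended the theory to the *averaging diffusion*, in which every hyperedge repeatedly averages the mass offered by its vertices. Let $I^{(k)}$ be the curve after $k$ steps, $\Delta$ the total volume and $\phi$ the conductance. Their main theorem says that at every hinge point $x$, with $y=\min\{x,\Delta-x\}$,

$$I^{(k)}(x)\le\tfrac12\left(I^{(k-1)}(x-\phi y)+I^{(k-1)}(x+\phi y)\right).\tag{1}$$

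They deduce convergence at rate $(1-\phi^2/8)^k$.

Inequality (1) does not take the sizes of the hyperedges into account. This matters because an $r$-uniform hypergraph always has $\phi\le3/r$, so the guarantee deteriorates as hyperedges grow. We determine how conductance and size together control the curve. Our size parameter $r$, defined in Section 3.1, makes sense for every hypergraph and can be large even when some hyperedges have only two vertices. Our contributions are the following.

- We prove a $t$-step theorem with relative width $\frac1{10}\min\{t\phi,\sqrt{rt}\,\phi,1\}$. For $r\ll t\ll1/(r\phi^2)$ we prove a Gaussian form with width $(1-o(1))\sqrt{rt}\,\phi$. This is our main result (Theorem 4.1).
- We prove a one-step inequality that strengthens (1) without further hypotheses. On a family of paths with parallel edges and loops, it is an equality at every step (Theorem 4.2).
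- We obtain an explicit convergence rate, asymptotic to $r\phi^2/8$, and the mixing bound $(2+o(1))\ln\Delta/(r\phi^2)$ as $r\phi\to0$ (Theorem 4.3).
- We bound the conductance of the best sweep cut of the exact averaging-based PageRank vector. For loopless hypergraphs the bound decreases like $1/\sqrt r$ (Theorem 5.1).
- For $\phi<1/r$, we construct hypergraphs showing that the widths, the rate and the mixing constant are optimal in the senses made precise in Theorem 6.1.

## 2 RELATED WORK

*Lovász–Simonovits theory.* The closest work is [7]. For lazy regular 2-graphs, Kwok and Lau [9] used the Lovász–Simonovits curve to show that $t$ steps raise the conductance from $\phi$ to order $\min\{\sqrt t\,\phi,1\}$; see also [4]. Theorem 4.1(a) is a hypergraph version of this phenomenon. The factor $\sqrt r$ and the initial range $t\le r$, in which growth is linear, are invisible to a bound in terms of conductance alone. Our use of level sets comes from the evolving sets of Morris and Peres [14]. The truncation in the proof of Theorem 4.2 is related to Montenegro's threshold conductance [13].

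*Hypergraph Cheeger inequalities.* Banerjee [3], Xu and Zhou [18], and recently Kamal and Bagchi [8] proved Cheeger inequalities for linear hypergraph Laplacians. The inequality in [8] gives the averaging diffusion a spectral gap of order $\phi^2$.

For a nonlinear Laplacian with eigenvalue $\gamma_2$, Chan, Louis, Tang and Zhang [5] proved $\phi\le\gamma_2+2\sqrt{\gamma_2/s}$, where $s$ is the smallest hyperedge size. Since $\gamma_2$ is at most twice the gap of the averaging diffusion, their result already implies a gap of order $s\phi^2$ for loopless hypergraphs. Theorem 4.3(a) extends this consequence to our larger parameter, and Theorem 6.1(a) shows that the resulting formula is exact. The device of charging a hyperedge to its smallest value appears in [5] and in the work of Louis and Makarychev [10].

A gap of order $r\phi^2$ does not give our main theorem. It yields a width of order only $\min\{rt\phi^2,1\}$, the square of ours when $t\ge r$. It also yields twice our mixing bound.

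*Comparison principles.* Comparing a rearranged solution with a one-dimensional model is a classical method in partial differential equations [17]. Our barrier is built from the Gaussian isoperimetric function, whose differential equation plays a similar role in the work of Bakry and Ledoux [2].

## 3 PRELIMINARIES

### 3.1 Definitions

Let $H=(V,E)$ be a connected hypergraph with at least two vertices. Loops, meaning hyperedges of size one, and repeated hyperedges are allowed. The degree $d(v)$ counts the hyperedges containing $v$. We write $\operatorname{vol}(S)=\sum_{v\in S}d(v)$ and $\Delta=\operatorname{vol}(V)$. For $x\in[0,\Delta]$ put $y(x)=\min\{x,\Delta-x\}$, abbreviated to $y$.

The boundary $\partial S$ consists of the hyperedges that meet both $S$ and $V\setminus S$. The *conductance* of a nonempty proper subset $S$ is $|\partial S|/y(\operatorname{vol}S)$. Its minimum over $S$ is $\phi_H\le1$.

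Let $E(S)$ be the family of non-loop hyperedges contained in $S$. The *hereditary hyperedge size* is

$$r_H=\min_{S:\,E(S)\ne\emptyset}\frac{\operatorname{vol}(S)}{|E(S)|}.$$

It is at least the smallest size of a non-loop hyperedge, so $r_H\ge2$. It equals $r$ if $H$ is $r$-uniform. Moreover $|E(S)|\le\sum_{v\in S}\sum_{e\ni v}1/|e|$. Hence $r_H\ge r$ whenever the hyperedge sizes at each vertex have harmonic mean at least $r$.

**Throughout, $r$ and $\phi$ are any numbers with $2\le r\le r_H$ and $0<\phi\le\phi_H$.**

If $H$ has no loops, then every ordering of $V$ has a prefix of conductance at most $3/r$. Indeed, $|E|\le\Delta/r$. If all degrees are at most $\Delta/3$, some prefix has volume in $[\Delta/3,2\Delta/3]$, and this prefix works. Otherwise $|E|>\Delta/3$, so $r<3$ and any proper prefix works. In particular, $r\phi\le3$ for loopless hypergraphs.

### 3.2 The averaging diffusion

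We describe a probability measure $\xi$ by its density $f=\xi/d$, and use the inner product $\langle f,g\rangle=\sum_vd(v)f(v)g(v)$. Let $\bar f_e$ be the mean of $f$ on $e$. The averaging diffusion $\mathcal A$ acts on densities by

$$(Pf)(v)=\frac1{d(v)}\sum_{e\ni v}\bar f_e .$$

The operator $P$ is self-adjoint with spectrum in $[0,1]$. It fixes constants and preserves nonnegativity. Its energy form is

$$\mathcal E(f,g)=\langle f,g-Pg\rangle=\sum_e\frac1{|e|}\sum_{\{u,v\}\subseteq e}(f(u)-f(v))(g(u)-g(v)).\tag{2}$$

We write $\mathcal E(f)=\mathcal E(f,f)=\sum_e\sum_{v\in e}(f(v)-\bar f_e)^2$. The *spectral gap* is the minimum of $\mathcal E(f)/\|f\|^2$ over nonzero $f\perp1$.

## 4 RAPID CONVERGENCE OF THE AVERAGING DIFFUSION

### 4.1 The Lovász–Simonovits curve

The curve of a nonnegative function $f$ is

$$I_f(x)=\max\{\langle f,g\rangle:\ 0\le g\le1,\ \langle g,1\rangle=x\},\qquad 0\le x\le\Delta.$$

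This agrees with the definition in [7]. The curve is concave and piecewise linear. A *sweep cut* is a nonempty proper prefix of the vertices sorted by decreasing $f$. The volumes of the sweep cuts are the *hinge points*.

Start from any probability measure, with density $f^{(0)}$. Put $f^{(k)}=P^kf^{(0)}$ and $I^{(k)}=I_{f^{(k)}}$. The total variation distance from stationarity is $\mathrm{TV}(k)=\max_x(I^{(k)}(x)-x/\Delta)$. It is nonincreasing in $k$.

### 4.2 The main theorem

Let $Z$ be a standard Gaussian variable, and let $Z_\varepsilon$ be $Z$ clipped to the interval $[-1/\varepsilon,1/\varepsilon]$.

**Theorem 4.1 (Multi-step Lovász–Simonovits theorem).** *Let $k\ge0$ and $t\ge1$ be integers, and let $x\in[0,\Delta]$.*

*(a) With $\Phi_t=\frac1{10}\min\{t\phi,\sqrt{rt}\,\phi,1\}$,*

$$I^{(k+t)}(x)\le\tfrac12\left(I^{(k)}(x-\Phi_ty)+I^{(k)}(x+\Phi_ty)\right).$$

*(b) For every $\varepsilon\in(0,1)$ there is $C\ge\varepsilon^{-2}$, depending only on $\varepsilon$, such that if $Cr\le t\le1/(Cr\phi^2)$, then*

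$$I^{(k+t)}(x)\le\mathbb E\,I^{(k)}\!\left(x+(1-\varepsilon)\sqrt{rt}\,\phi y\,Z_\varepsilon\right).$$

At $t=1$, part (a) loses a constant factor against (1). The next theorem treats a single step separately. Suppose $\phi<1$. For $z\in[0,\Delta]$ define $z_-\le z\le z_+$ by

$$z_-+\phi\,y(z_-)=z=z_+-\phi\,y(z_+).$$

Let $(\mathcal CI)(z)$ be the height at $z$ of the chord of $I$ over $[z_-,z_+]$. For concave $I$ we have $\mathcal CI\le I$.

**Theorem 4.2 (One step).** *Suppose $\phi<1$ and every non-loop hyperedge has size at least $s$, where $s\ge2$ is an integer. For each $k\ge1$ and each hinge point $x$ of $I^{(k)}$, there are points $x_1\ge\dots\ge x_s$ in $[0,\Delta]$, with mean $x$ and $x_1-x_s\ge s\phi y$, such that*

$$I^{(k)}(x)\le\frac1s\sum_{j=1}^s(\mathcal CI^{(k-1)})(x_j).$$

*For $s=2$, which is always allowed, one may take the points $x\pm\phi y$.*

The case $s=2$ implies (1). With $q=(1+\phi)/(1-\phi)$ and $x\le\Delta/(2q)$, it reads

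$$I^{(k)}(x)\le\frac{1+\phi}4I^{(k-1)}(x/q)+\frac12I^{(k-1)}(x)+\frac{1-\phi}4I^{(k-1)}(qx).\tag{3}$$

### 4.3 Convergence

Define

$$\sigma=\min\left\{\frac1r,\frac{1-\phi}2\right\},\qquad\gamma(r,\phi)=\tfrac12\left(\sqrt{\sigma+\phi}-\sqrt\sigma\right)^2 .$$

The last expression decreases in $\sigma$, so

$$\gamma(r,\phi)\ge\max\left\{\frac{r\phi^2}{2(1+\sqrt{1+r\phi})^2},\ \frac{1-\sqrt{1-\phi^2}}2\right\}.\tag{4}$$

The second term is the classical bound for lazy walks on 2-graphs [6]. If $r\phi\le3$, the first term is at least $r\phi^2/18$. For $\phi<1$ we also have $\gamma\le\phi^2/(8\sigma)\le r\phi^2/(8(1-\phi))$.

**Theorem 4.3.** *(a) The spectral gap is at least $\gamma=\gamma(r,\phi)$, and*

$$0\le I^{(k)}(x)-x/\Delta\le\sqrt y\,(1-\gamma)^k .$$

*(b) For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, if $r\phi\le c_\varepsilon$ and $\zeta\in(0,1)$, then $\mathrm{TV}(k)\le\zeta$ whenever*

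$$k\ge\frac{(2+\varepsilon)\ln\Delta+C_\varepsilon\ln(2/\zeta)}{r\phi^2}.$$

All proofs are in Section 7.

## 5 LOCAL CLUSTERING WITH AVERAGING-BASED PAGERANK

For a seed measure $\xi$ and $\alpha\in(0,1)$, the averaging-based personalized PageRank vector of [7] is the solution of $p=\alpha\xi+(1-\alpha)\mathcal Ap$.

**Theorem 5.1.** *Suppose that $p(S)-\operatorname{vol}(S)/\Delta\ge\delta>0$ for some set $S$. Put*

$$\tau=\frac{4\alpha}{(1-\alpha)\delta}\ln\left(1+\frac{8\operatorname{vol}(S)}{\delta^2}\right).$$

*Then some sweep cut of $p/d$ has conductance at most $\tau+2\sqrt{\tau/r}$. If $H$ has no loops, some sweep cut has conductance at most $3\sqrt{\tau/r}$.*

For small $\alpha$ and $\delta$, the bound in [7, Theorem 5.4] has order $\sqrt\tau$, so the loopless bound gains a factor of order $\sqrt r$. Our statement concerns the exact vector $p$. It also keeps $\operatorname{vol}(S)$ inside the logarithm, unlike the bounds stated in [7, Corollary 5.5] and [16].

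## 6 TIGHT EXAMPLES

Let $\mathcal H(r,\phi)$ be the class of hypergraphs without loops or repeated hyperedges that satisfy $r_H\ge r$ and $\phi_H\ge\phi$. We consider $\phi<1/r$. Recall that the class is empty for $\phi>3/r$.

**Theorem 6.1.** *Let $r\ge2$ and $0<\phi<1/r$.*

*(a) The infimum of the spectral gap over $\mathcal H(r,\phi)$ is exactly $\gamma(r,\phi)$.*

*(b) Let $t\ge1$, and let $Y$ be a symmetric random variable with $|Y|\le1$. Suppose that*

$$I^{(k+t)}(x)\le\mathbb E\,I^{(k)}(x+yY)\tag{5}$$

*holds for all $H\in\mathcal H(r,\phi)$, all initial measures, and all $k$ and $x$. Then*

$$\mathbb EY^2\le\frac{rt\phi^2}{1-\phi}\qquad\text{and}\qquad\mathbb E|Y|\le2t\phi .$$

*(c) If $r$ is an integer, there are $r$-uniform members of $\mathcal H(r,\phi)$ with arbitrarily large $\Delta$ on which, from a suitable vertex, $\mathrm{TV}(k)\ge1/2$ for all*

$$k\le(1-r^2\phi^2)\,\frac{2\ln\Delta}{r\phi^2}.$$

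By (b), the width $\Phi_t$ in Theorem 4.1(a) is optimal within a factor of 20 for every $t$. Also by (b), the variance in Theorem 4.1(b) is optimal within a factor that tends to 1 as $\varepsilon\to0$.

*Equality in one step.* Let $\phi\in(0,1)$ be rational. Take a path on $0,\dots,L$ with $w_i=w_0q^i$ parallel edges between $i$ and $i+1$, where $w_0$ clears all denominators. Add loops at $0$ so that $d(0)=w_0/\phi$, and add very many loops at $L$.

With $w_{-1}=0$, we have $w_i-w_{i-1}=\phi\,d(i)$ for $i<L$. Summing over a set that avoids $L$ gives $\phi_H\ge\phi$, and prefixes give equality. The prefix volumes are $x_i=w_i/\phi$. A nonincreasing density stays nonincreasing under $P$. For $i\le L-2$, both sides of (3) at $x_i$ then equal

$$I^{(k-1)}(x_i)-\tfrac{w_i}2\left(f^{(k-1)}(i)-f^{(k-1)}(i+1)\right).$$

## 7 PROOFS

### 7.1 Basic estimates

Write $h_e^+$ and $h_e^-$ for the maximum and minimum of $h$ on $e$. Then $e\in\partial\{h>u\}$ exactly when $h_e^-\le u<h_e^+$. Keeping only the two extreme vertices of each hyperedge gives

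$$\tfrac12\sum_e(h_e^+-h_e^-)^2\le\mathcal E(h).\tag{6}$$

For $h\ge0$, the definition of $r_H$ gives

$$\sum_{|e|\ge2}h_e^-=\int_0^\infty|E(\{h>u\})|\,du\le\frac{\langle h,1\rangle}r.\tag{7}$$

**Lemma 7.1.** *Let $F:V\to[0,1]$, let $0<\eta\le1/2$, and put $W(u)=\min\{u,1-u,\eta\}$. Then*

$$\int_0^1W(u)\,|\partial\{F>u\}|\,du\le\mathcal E(F)+\sqrt{2\mathcal E(F)/r}\ \|W\circ F\|.$$

*Proof.* A non-loop hyperedge with $a=F_e^+$ and $b=F_e^-$ contributes $\int_b^aW$ to the left side. Since $W$ is 1-Lipschitz,

$$\int_b^aW\le\tfrac12(a-b)^2+(a-b)\min\{W(a),W(b)\}.$$

Since $W$ is concave, the minimum equals $(W\circ F)_e^-$. Sum over hyperedges and apply Cauchy–Schwarz. Then use (6) for $F$ and (7) for $(W\circ F)^2$. ∎

For $g:V\to[0,1]$ with $\langle g,1\rangle=x$, define $X_g(u)=\operatorname{vol}\{g>u\}$ and

$$D_g(c)=\int_0^c(X_g(u)-x)\,du=\sum_vd(v)\big(\min\{g(v),c\}-c\,g(v)\big).$$

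The function $D_g$ is concave on $[0,1]$ and vanishes at both ends.

**Lemma 7.2.** *Let $\omega:(0,1)\to[-x,\Delta-x]$ be nonincreasing, with $\int_0^1\omega=0$ and $\int_0^c\omega\le D_g(c)$ for all $c$. Then every $f\ge0$ satisfies*

$$\langle f,g\rangle\le\int_0^1I_f(x+\omega(u))\,du.$$

*Proof.* Writing $g=\int_0^11_{\{g>u\}}\,du$ gives $\langle f,g\rangle\le\int_0^1I_f(X_g(u))\,du$. The rest is the Hardy–Littlewood–Pólya argument. By concavity,

$$I_f(X_g(u))\le I_f(x+\omega(u))+\lambda(u)\,(X_g(u)-x-\omega(u)),$$

where $\lambda(u)$ is a slope of $I_f$ at $x+\omega(u)$, chosen bounded and nondecreasing in $u$. The partial integrals of $X_g-x-\omega$ are nonnegative, and its total integral is zero. Integration by parts shows that the last term has nonpositive integral. ∎

### 7.2 Proof of Theorem 4.1

We may assume $0<x<\Delta$. Choose $g_0$ attaining the maximum that defines $I^{(k+t)}(x)$, and put $g_j=P^jg_0$. Then $0\le g_j\le1$, $\langle g_j,1\rangle=x$, and

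$$I^{(k+t)}(x)=\langle f^{(k)},g_t\rangle.$$

Write $X_j$ and $D_j$ for $X_{g_j}$ and $D_{g_j}$. In both parts we bound $D_t$ from below and apply Lemma 7.2.

Put $M_j=\langle g_j,1-g_j\rangle=x-\|g_j\|^2$. This is nondecreasing in $j$, and $M_j\ge\|g_0\|^2-\|g_j\|^2$. For $\mu\in[0,1]$ and $j\ge1$, the binomial expansion of $(\mu+(1-\mu))^{2j}$ gives

$$1-\mu^{2j}\ge2j(1-\mu)\mu^{2j},\qquad1-\mu^{2j}\ge j^2(1-\mu)^3\mu^{2j-2}.$$

Expanding $g_0$ in eigenfunctions of $P$, we obtain

$$\mathcal E(g_j)\le\frac{M_j}{2j},\qquad\mathcal E(g_{j-1}-g_j)\le\frac{M_j}{j^2}.\tag{8}$$

For $z\in[0,1]$ and $u,c\in(0,1)$ we have

$$|1_{z>u}-z|\le\frac{z(1-z)}{\min\{u,1-u\}},\qquad\min\{z,c\}-cz\ge z(1-z)\min\{c,1-c\}.$$

Summing over vertices gives

$$|X_j(u)-x|\le\frac{M_j}{\min\{u,1-u\}},\qquad D_j(c)\ge M_j\min\{c,1-c\}.\tag{9}$$

Finally, since $y(\cdot)$ is 1-Lipschitz,

$$|\partial\{g_j>u\}|\ge\phi\,(y-|X_j(u)-x|).\tag{10}$$

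**Part (a).** Apply Lemma 7.1 to $F=g_t$ with $\eta=1/2$. Here $\int W=1/4$ and $\|W\circ g_t\|^2\le M_t$. By (8), (9) and (10),

$$\phi\left(\frac y4-M_t\right)\le\frac{M_t}{2t}+\frac{M_t}{\sqrt{rt}}.$$

Therefore

$$y\le M_t\left(4+\frac2{t\phi}+\frac4{\sqrt{rt}\,\phi}\right)\le\frac{M_t}{\Phi_t}.$$

By (9), $D_t(c)\ge\Phi_ty\min\{c,1-c\}$. Apply Lemma 7.2 with $\omega=\Phi_ty$ on $(0,\frac12)$ and $\omega=-\Phi_ty$ on $[\frac12,1)$.

**Part (b).** Define $z(u)$ by $\Pr(Z>z(u))=u$, and put

$$G(c)=\int_0^cz(u)\,du=\frac{e^{-z(c)^2/2}}{\sqrt{2\pi}}.$$

On $(0,1)$ we have $0<G<1$, $G(c)=G(1-c)$ and $G''=-1/G$. Let $G_\varepsilon$ be the same integral with $z$ clipped to $[-1/\varepsilon,1/\varepsilon]$. Put $c_1=\Pr(Z>1/\varepsilon)$ and $\kappa=\mathbb E(Z-1/\varepsilon)_+>0$. Then:

- $G_\varepsilon=G-\kappa$ on $[c_1,1-c_1]$;
- $G_\varepsilon$ is linear on each of the two remaining intervals;
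- $G_\varepsilon(c)\le\min\{c,1-c\}/\varepsilon$ for all $c$.

Put $b=\phi y$. The hypotheses give $b\sqrt{rt}/\varepsilon\le y$. By Lemma 7.2, it therefore suffices to prove

$$D_t\ge(1-\varepsilon)\,b\sqrt{rt}\,G_\varepsilon.\tag{11}$$

If $M_t\ge b\sqrt{rt}/\varepsilon$, this follows from (9). So assume that

$$M_j\le b\sqrt{rt}/\varepsilon\le y/(\varepsilon\sqrt C)\qquad(0\le j\le t).\tag{12}$$

Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, at a rate depending only on $\varepsilon$.

*Step 1: a barrier.* Fix $\delta>0$, depending only on $\varepsilon$, with $2\delta<c_1$ and $G(2\delta)\le\kappa$. For $c\in[2\delta,1-2\delta]$ define

$$\widetilde D_j(c)=\frac1{2\delta}\int_{c-\delta}^{c+\delta}D_j(u)\,du,\qquad\Lambda_j(c)=(1-\varepsilon)\,b\sqrt r\left(\sqrt j\,G(c)-\sqrt t\,\kappa\right).$$

Concavity gives $0\le\widetilde D_j\le D_j$. We claim that $\widetilde D_j\ge\Lambda_j$ for all $0\le j\le t$. The case $j=t$ gives (11) on $[c_1,1-c_1]$, and concavity of $D_t$ extends it to $[0,1]$.

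Suppose the claim fails. Let $(j,c)$ minimize $\widetilde D_j(c)-\Lambda_j(c)$. Then $\Lambda_j(c)>0$, so

$$G(c)>\kappa,\qquad j>\kappa^2t\ge\kappa^2Cr.\tag{13}$$

In particular $c$ is an interior point, $1/j=o(1)$ and $r/j=o(1)$.

*Step 2: minimality in $c$ bounds a volume.* Let $w=\operatorname{vol}\{c-\delta<g_j\le c+\delta\}$. The function $\widetilde D_j$ is continuously differentiable. Its derivative has right derivative

$$\frac{X_j(c+\delta)-X_j(c-\delta)}{2\delta}=-\frac w{2\delta}$$

at $c$. At an interior minimum this is at least $\Lambda_j''(c)$. Hence

$$w\le\frac{2\delta(1-\varepsilon)\,b\sqrt{rj}}{G(c)}.\tag{14}$$

*Step 3: minimality in $j$ bounds an energy.* Comparing $(j,c)$ with $(j-1,c)$ gives

$$\widetilde D_j(c)-\widetilde D_{j-1}(c)\le\Lambda_j(c)-\Lambda_{j-1}(c)=\frac{1-\varepsilon+o(1)}2\,b\,G(c)\sqrt{r/j}.\tag{15}$$

Let $\psi(z)$ be $(z-c+\delta)/(2\delta)$ clipped to $[0,1]$, and put $F=\psi\circ g_j$. For every $i$ we have $\widetilde D_i(c)=\sum_vd(v)\,U(g_i(v))$, where

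$$U(z)=\frac1{2\delta}\int_{c-\delta}^{c+\delta}(\min\{z,u\}-uz)\,du,\qquad U'(z)=1-c-\psi(z).$$

Since $U$ is concave and $\langle g_j-g_{j-1},1\rangle=0$,

$$\widetilde D_j(c)-\widetilde D_{j-1}(c)\ge\langle F,g_{j-1}-g_j\rangle=\mathcal E(F,g_j)+\mathcal E(F,g_{j-1}-g_j).$$

The function $\psi$ is nondecreasing and $1/(2\delta)$-Lipschitz. So (2) gives $\mathcal E(F,g_j)\ge2\delta\,\mathcal E(F)$. By Cauchy–Schwarz and (8),

$$\mathcal E(F,g_{j-1}-g_j)\ge-\varepsilon\delta\,\mathcal E(F)-\frac{M_j}{4\varepsilon\delta j^2}.$$

By (12) and (13),

$$\frac{M_j}{j^2}\le\frac{b\,G(c)\sqrt{r/j}}{\varepsilon\kappa^2j}=o(1)\,b\,G(c)\sqrt{r/j}.$$

Combining these estimates with (15) gives

$$(2-\varepsilon)\,\delta\,\mathcal E(F)\le\frac{1-\varepsilon+o(1)}2\,b\,G(c)\sqrt{r/j}.$$

Since $(1-\varepsilon)/(2-\varepsilon)<1/2$, for large $C$ we obtain

$$\mathcal E(F)\le\frac{b\,G(c)}{4\delta}\sqrt{r/j}=o(1)\,b.\tag{16}$$

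*Step 4: the two bounds contradict the conductance.* Multiplying (14) and (16) gives

$$2\mathcal E(F)\,w/r\le(1-\varepsilon)\,b^2.$$

For $u\in(0,1)$, the set $\{F>u\}$ equals $\{g_j>u'\}$ for some $u'\in[\delta,1-\delta]$. By (9), (10) and (12), its boundary has size at least $(1-o(1))b$.

Apply Lemma 7.1 with $\eta=\varepsilon/4$. Here $\int W=\eta(1-\eta)$ and $\|W\circ F\|\le\eta\sqrt w$. Thus

$$\eta(1-\eta)(1-o(1))\,b\le o(1)\,b+\eta\sqrt{1-\varepsilon}\;b.$$

This says that $1-\varepsilon/4\le\sqrt{1-\varepsilon}+o(1)$, which is false for large $C$. The claim follows. ∎

### 7.3 Proof of Theorem 4.2

Put $f=f^{(k-1)}$. Let $J_f$ be the curve of the function $e\mapsto\bar f_e$ on $E$, where $e$ has weight $|e|$. The total weight is again $\Delta$. For $S\subseteq V$ write $a_e(S)=|e\cap S|/|e|$, so that $\sum_e|e|a_e(S)=\operatorname{vol}(S)$.

*From hyperedges to vertices.* Let $S$ be a sweep cut of $f^{(k)}$ with volume $x$, and write $a_e=a_e(S)$. Then $I^{(k)}(x)=\sum_e|e|a_e\bar f_e$. For $1\le j\le s$, let $a_{e,j}$ be $sa_e-(j-1)$ clipped to $[0,1]$, and put $x_j=\sum_e|e|a_{e,j}$. Since $a_e=\frac1s\sum_ja_{e,j}$, the points $x_j$ have mean $x$ and

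$$I^{(k)}(x)\le\frac1s\sum_jJ_f(x_j).$$

Moreover,

$$x_1-x_s=\sum_e|e|\min\{sa_e,\,1,\,s(1-a_e)\}\ge s|\partial S|\ge s\phi y.$$

For $s=2$, concavity of $J_f$ allows us to move the two points inward to $x\pm\phi y$.

*From vertices to hyperedges.* It remains to show that $J_f\le\mathcal CI_f$. Write $f$ as a nonnegative combination of indicators of nested sets. On this decomposition $I_f$ is additive and $J_f$ is subadditive, and $\mathcal C$ is linear. So we may assume $f=1_T$. With $w=\operatorname{vol}(T)$, we then have $I_f(z)=\min\{z,w\}$.

Fix $z$. If $w\notin(z_-,z_+)$, then $\mathcal CI_f(z)=\min\{z,w\}\ge J_f(z)$. Otherwise use

$$J_f(z)\le\frac z2+\sum_e|e|\left(a_e(T)-\tfrac12\right)_+\le\frac{z+w-|\partial T|}2\le\frac{z+w-\phi\,y(w)}2.$$

The middle inequality follows from $2(a-\frac12)_+=a-\min\{a,1-a\}$. The last expression is convex in $w$. It equals $z_-$ at $w=z_-$ and equals $z$ at $w=z_+$. On that interval $\mathcal CI_f(z)$ is affine in $w$ and has the same endpoint values. Hence $J_f(z)\le\mathcal CI_f(z)$. ∎

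### 7.4 Proof of Theorem 4.3

**Lemma 7.3.** *Let $h\ge0$ and $\phi_0\in(0,1]$. If $|\partial\{h>u\}|\ge\phi_0\operatorname{vol}\{h>u\}$ for all $u\ge0$, then $\mathcal E(h)\ge\gamma(r,\phi_0)\|h\|^2$.*

*Proof.* Normalize so that $\|h\|=1$. Let $A=\sum(h_e^+)^2$ and $B=\sum(h_e^-)^2$, summing over non-loop hyperedges. Integrating the hypothesis over the level sets of $h^2$ gives $A-B\ge\phi_0$. Also $A+B\le1$, and $B\le1/r$ by (7). Therefore $B\le\min\{1/r,(1-\phi_0)/2\}$. By (6) and the triangle inequality,

$$2\mathcal E(h)\ge(\sqrt A-\sqrt B)^2\ge(\sqrt{B+\phi_0}-\sqrt B)^2\ge2\gamma(r,\phi_0).\qquad∎$$

**Part (a).** Let $f\perp1$. Let $c$ be a median of $f$, meaning that $\{f>c\}$ and $\{f<c\}$ both have volume at most $\Delta/2$. By (2) and Lemma 7.3,

$$\mathcal E(f)\ge\mathcal E((f-c)_+)+\mathcal E((c-f)_+)\ge\gamma\|f-c\|^2\ge\gamma\|f\|^2.$$

This bounds the gap. Next, $\|f^{(0)}-1/\Delta\|\le1$. Every $g$ admissible in the definition of $I^{(k)}(x)$ satisfies $\|g-x/\Delta\|^2\le x-x^2/\Delta\le y$. The upper bound follows by applying Cauchy–Schwarz to

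$$\langle f^{(k)},g\rangle-x/\Delta=\langle f^{(k)}-1/\Delta,\ g-x/\Delta\rangle.$$

The choice $g=x/\Delta$ gives the lower bound.

Part (b) uses the standard iteration of [11], with a general exponent.

**Lemma 7.4.** *Let $Y$ be symmetric with $|Y|\le1$, and suppose that (5) holds for all $k$ and $x$. Then for $\beta\in(0,1)$ and $j\ge0$,*

$$I^{(jt)}(x)-x/\Delta\le y^\beta\left(1-\tfrac12\beta(1-\beta)\,\mathbb EY^2\right)^j.$$

*Proof.* For $j=0$, the left side is at most $\min\{y,1\}\le y^\beta$. For the inductive step, note that $y(x+yY)\le y\,(1\pm Y)$, with a sign depending only on $x$. In the binomial series for $\mathbb E(1+Y)^\beta$, the odd moments vanish and the coefficients of positive even order are negative. Hence $\mathbb E(1+Y)^\beta\le1-\frac12\beta(1-\beta)\mathbb EY^2$. ∎

**Part (b).** Apply Theorem 4.1(b) with a small parameter $\beta$ in place of $\varepsilon$, and with $t=\lceil Cr\rceil$. This is allowed when $r\phi\le1/(2C)$. It gives (5) with

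$$\mathbb EY^2=\lambda rt\phi^2,\qquad\lambda=(1-\beta)^2\,\mathbb EZ_\beta^2.$$

Since $rt\phi^2\le1$ and $\mathrm{TV}$ is nonincreasing, Lemma 7.4 gives

$$\mathrm{TV}(k)\le2\Delta^\beta\exp\left(-\tfrac12\beta(1-\beta)\lambda r\phi^2k\right).$$

As $\beta\to0$ we have $\lambda\to1$. Choose $\beta$ so that $2/((1-\beta)\lambda)\le2+\varepsilon$. ∎

### 7.5 Proof of Theorem 5.1

Let $f=p/d$. The PageRank equation gives, for every function $\psi$,

$$|\mathcal E(f,\psi)|=\frac\alpha{1-\alpha}\Big|\sum_v(\xi(v)-p(v))\psi(v)\Big|\le\frac\alpha{1-\alpha}(\max\psi-\min\psi).\tag{17}$$

Let $c$ be a value of $f$ that is a median, so $c\le\min\{1,2/\Delta\}$. We choose a function $h$ and a set $T$ in one of two ways.

- If $(c-1/\Delta)\operatorname{vol}(S)\le\delta/2$, put $h=(f-c)_+$ and $T=S$.
- Otherwise put $h=(c-f)_+$ and $T=V$. In this case $\operatorname{vol}(S)/\Delta>\delta/2$ and $\langle h,1\rangle\ge c\Delta-1>\delta/2$.

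In both cases $0\le h\le1$, $\langle h,1_T\rangle\ge\delta/2$ and $\operatorname{vol}(T)\le2\operatorname{vol}(S)/\delta$.

Put $\eta=\delta^2/(8\operatorname{vol}S)$ and $g=\sqrt{h+\eta}-\sqrt\eta$. Since $g^2\ge(h-\eta)/2$, summing over $T$ gives $\|g\|^2\ge\delta/8$.

We use the standard inequality $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$ for $a,b>0$. As $h$ is a monotone 1-Lipschitz function of $f$, (2) and (17) give

$$4\mathcal E(g)\le\mathcal E(h,\ln(h+\eta))\le|\mathcal E(f,\ln(h+\eta))|\le\frac\alpha{1-\alpha}\ln(1+1/\eta).$$

Hence $\mathcal E(g)\le\frac\tau2\|g\|^2$.

Let $\phi_0$ be the least conductance of a sweep cut. Every nonempty set $\{g>u\}$ with $u\ge0$ is a sweep cut or the complement of one, and has volume at most $\Delta/2$. Lemma 7.3 therefore gives $\gamma(r,\phi_0)\le\tau/2$. Thus $\sqrt{1/r+\phi_0}-\sqrt{1/r}\le\sqrt\tau$, which is the first assertion.

If there are no loops, then $r\phi_0\le3$ by Section 3.1. Now (4) gives $r\phi_0^2/18\le\tau/2$, which is the second assertion. ∎

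### 7.6 Proof of Theorem 6.1

*The construction.* Fix reals $\theta>1$, $\nu\ge0$ and $\rho\ge2$, and integers $0<J<N$. Put $s=\lceil\rho\rceil$. Let $K\ge\nu+2$ and $L$ be large integers. In this subsection, $o(1)$ is a quantity that can be made arbitrarily small by first taking $K$ large and then taking $L$ large.

The vertex set consists of disjoint levels $V_0,\dots,V_{L-1}$, with $|V_i|=\lceil K^2\theta^i\rceil$, and a core $Q$. For $i\ge L$, the symbol $V_i$ means $Q$.

For $i=0,\dots,L-1$ in turn, and for each $v\in V_i$ in turn, create $K$ hyperedges *of type $i$* with *first* vertex $v$. The $j$th hyperedge of type $i$ also receives $\lfloor j\nu\rfloor-\lfloor(j-1)\nu\rfloor$ *middle* vertices from $V_{i+J}$ and one *last* vertex from $V_{i+N}$. Each level, and the core, supplies its middle and last vertices in cyclic order.

Let $\Gamma$ be the sum of the sizes of these hyperedges. Choose $|Q|$ minimal subject to $s\binom{|Q|}s\ge K\Gamma$, and add all $s$-subsets of $Q$ as *core hyperedges*.

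For large $L$ we have $|Q|\ge K^2$. The $K$ hyperedges with a given first vertex draw at most $K^2$ consecutive vertices from any one level or from the core. These vertices are therefore distinct. The first vertex is the unique lowest vertex of its hyperedge, so there are no loops or repeated hyperedges.

The typed hyperedges account for an $o(1)$ fraction of $\Delta$ and of the degree of each core vertex. For fixed $K$ we have $\ln\Delta=L\ln\theta+O(1)$.

Let $a(v)$ and $z(v)$ count the hyperedges in which $v$ is first and last, respectively. Define

$$\Sigma=1+\nu\theta^{-J}+\theta^{-N},\qquad\phi_*=\frac{1-\theta^{-N}}\Sigma,\qquad\sigma_*=\frac{\theta^{-N}}\Sigma.$$

For $v\in V_i$ with $N\le i<L$, the cyclic assignment gives

$$a(v)=K,\qquad z(v)=K(\theta^{-N}+o(1)),\qquad d(v)=K(\Sigma+o(1)).\tag{18}$$

For $i<N$ we have $a(v)=K$, $z(v)=0$ and $d(v)\le K(\Sigma+o(1))$.

**Lemma 7.5.** *This hypergraph satisfies $1/r_H\le\max\{\sigma_*,1/\rho\}+o(1)$ and $\phi_H\ge\min\{\phi_*,1/\rho\}-o(1)$.*

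*Proof.* Charge each typed hyperedge to its last vertex, and each core hyperedge equally to its $s$ vertices. Every vertex $v$ receives at most $(\max\{\sigma_*,1/s\}+o(1))\,d(v)$. The hyperedges in $E(S)$ are charged only to vertices of $S$, so the first bound follows.

Now let $\operatorname{vol}(S)\le\Delta/2$. A typed hyperedge is cut if its first vertex is in $S$ and its last vertex is not. So the number of cut typed hyperedges is at least

$$\sum_{v\in S}(a(v)-z(v))\ge(\phi_*-o(1))\operatorname{vol}(S\setminus Q)-o(1)\operatorname{vol}(S\cap Q).$$

Put $u=|S\cap Q|/|Q|$, so that $u\le\frac12+o(1)$. At least $\binom{|Q|}s(1-u^s-(1-u)^s)$ core hyperedges are cut. The function $1-u^s-(1-u)^s$ is concave and vanishes at $0$, so its ratio to $u$ is nonincreasing. The number of cut core hyperedges is therefore at least

$$\left(\frac{2(1-2^{1-s})}s-o(1)\right)\operatorname{vol}(S\cap Q).$$

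The fraction is at least $1/\rho$. For $s=2$ this is immediate, and for $s\ge3$ it follows from $s\le3\rho/2$. Adding the two counts proves the second bound. ∎

**Part (a).** Theorem 4.3(a) gives the lower bound on the gap. For the upper bound, choose $\rho>r$ and $\phi'>\phi$ close to $r$ and $\phi$, with $\rho\phi'<1$. Put $\sigma'=\min\{1/\rho,(1-\phi')/2\}$. Take $N$ large, and define $\theta$ by

$$\theta^{-N}=\frac{\sigma'}{\sigma'+\phi'}.$$

Choose $J$ so that $\theta^{-J/2}$ is close to $(1+\theta^{-N/2})/2$. The error tends to zero as $N\to\infty$. Define $\nu\ge0$ by

$$\nu\theta^{-J}=\frac{1-2\sigma'-\phi'}{\sigma'+\phi'}.$$

Then $\Sigma=1/(\sigma'+\phi')$, $\phi_*=\phi'$ and $\sigma_*=\sigma'$. By Lemma 7.5, the hypergraph belongs to $\mathcal H(r,\phi)$ for large $K$ and $L$.

Let $f=\theta^{-i/2}$ on $V_i$ for $i<L$, and $f=0$ on $Q$. By (18), $\|f\|^2\ge LK^3(\Sigma-o(1))$. The mean minimizes the sum of squared deviations. So a hyperedge of type $i<L-N$ has energy at most $\theta^{-i}R$, where

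$$R=(1-\theta^{-J/2})^2+(\theta^{-J/2}-\theta^{-N/2})^2.$$

The last $N$ types contribute $O(K^3)$ in total, and core hyperedges contribute nothing. Hence $\mathcal E(f)\le LK^3(R+o(1))$.

The support of $f$ has volume $o(1)\Delta$. By Cauchy–Schwarz, subtracting the mean of $f$ changes $\|f\|^2$ by a factor $1-o(1)$. The gap is therefore at most $R/\Sigma+o(1)$. As $N\to\infty$,

$$\frac R\Sigma\to\frac{\sigma'+\phi'}2\left(1-\sqrt{\frac{\sigma'}{\sigma'+\phi'}}\right)^2=\gamma(\rho,\phi').$$

Continuity of $\gamma$ completes the proof of (a).

*Uniform examples.* For (b) and (c), take $\rho=r$, $N=2$, $J=1$ and $\nu=s-2$. The hypergraph is then $s$-uniform, so $r_H=s\ge r$. With $\ell=\ln\theta$,

$$\phi_*=\frac{2\sinh\ell}{s-2+2\cosh\ell}.$$

Choose $\ell$ so that $\phi_*=\phi'$, where $\phi'\in(\phi,1/r)$ is close to $\phi$. By Lemma 7.5, these hypergraphs belong to $\mathcal H(r,\phi)$.

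**Part (b).** Let $H\in\mathcal H(r,\phi)$ have gap $\lambda$. Start from the density $1/\Delta$ plus a small multiple of a corresponding eigenfunction. Then $\mathrm{TV}(k)$ is a positive multiple of $(1-\lambda)^k$. Lemma 7.4 with $\beta=1/2$ and $j\to\infty$ gives $(1-\lambda)^t\le1-\mathbb EY^2/8$. Hence $\mathbb EY^2\le8t\lambda$. By part (a),

$$\mathbb EY^2\le8t\,\gamma(r,\phi)\le\frac{rt\phi^2}{1-\phi}.$$

Next, in a uniform example let $S=V\setminus Q$, $x=\operatorname{vol}(S)$ and $f^{(0)}=1_S/x$. The cut hyperedges are those of types $L-2$ and $L-1$. Each has exactly one vertex on one side of the cut. Therefore

$$\mathcal E(1_S)\le|\partial S|=\sum_{v\in S}(a(v)-z(v))=(\phi'+o(1))\,x,$$

where we used (18) and the negligible volume of the first two levels. Since $1-\mu^t\le t(1-\mu)$ on $[0,1]$,

$$I^{(t)}(x)\ge\frac{\langle P^t1_S,1_S\rangle}x\ge1-t(\phi'+o(1)).$$

The right side of (5) at $k=0$ is $\mathbb E\min\{1,1+Y\}=1-\frac12\mathbb E|Y|$. Passing to the limit and letting $\phi'\to\phi$ gives $\mathbb E|Y|\le2t\phi$.

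**Part (c).** Now $s=r$. The diffusion is the law of a walk that chooses a uniform incident hyperedge and then a uniform vertex in it. A hyperedge of type $i\le L-3$ has mean level $i+1$. So from a vertex $v$ in levels $2,\dots,L-3$, the level changes by at most 2, and its expected change is

$$\frac{a(v)-z(v)}{d(v)}=\phi'+o(1)>0.$$

Start in level $\lceil L^{2/3}\rceil$, and stop the walk if it leaves levels $2,\dots,L-3$. Fix a small $\eta>0$, and run for $T=\lfloor(1-\eta)L/\phi'\rfloor$ steps.

The level minus its initial value and its accumulated drift is a martingale with bounded increments. By Kolmogorov's inequality, with probability $1-o(1)$ this martingale stays within $L^{3/5}$ of zero up to time $T$. The accumulated drift lies between $0$ and $(1-\eta+o(1))L$. On this event the walk is not stopped, so it has not reached $Q$.

Since $Q$ has stationary mass $1-o(1)$, we obtain $\mathrm{TV}(T)\ge1/2$. Also

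$$T=(1-\eta-o(1))\,\frac{\ln\Delta}{\phi'\ell}.$$

The formula for $\phi_*$ gives $\phi'\ge(2/r)\tanh\ell$. Hence

$$\ell\le\operatorname{artanh}(r\phi'/2)\le\frac{r\phi'/2}{1-(r\phi')^2/4}.$$

For small $\eta$ and $\phi'$ close to $\phi$, it follows that $T\ge2(1-r^2\phi^2)\ln\Delta/(r\phi^2)$. Monotonicity of $\mathrm{TV}$ finishes the proof. ∎

## 8 CONCLUSION

For $\phi<1/r$, conductance and hereditary hyperedge size determine the worst-case flattening of the Lovász–Simonovits curve up to a constant factor at every time scale. They also determine the exact worst-case convergence rate, and the leading constant in the mixing time as $r\phi\to0$. Two questions remain open here: the exact mixing constant when $r\phi$ is bounded away from zero, and the exact rate for loopless hypergraphs with $1/r\le\phi\le3/r$.
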